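# Generic Well-Posedness and Stable Nonexistence in Multivariate Rational Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

We ask whether a typical continuous function of several variables has a best Chebyshev approximation by rational functions with positive denominator. The answer depends on the geometry of the domain. On spheres and tori, for all degrees, best approximations exist and are normal and stable on an open dense set of functions, and they are unique on a dense $G_\delta$. On a convex body of dimension at least two with a vertex, for every type $(m,n)$ with $m,n\ge1$, a non-empty open set of functions has no best approximation. For subanalytic convex bodies in the plane and $n\le m$, vertices are the only obstruction. On the disc the problem is generically well-posed if and only if $m\le1$ or $n\le2m$.

## 1. Introduction

Let $S$ be a compact set, let $C(S)$ carry the sup norm, and let $P,Q$ be finite-dimensional subspaces of $C(S)$. Put $W:=P\times Q$, $N:=\dim W$, and
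$$V:=\{p/q \mid (p,q)\in W,\ q>0\text{ on }S\}.$$
For $x\in C(S)$ define the *minimum value* and the *set of best approximations* by
$$E(x):=\inf_{r\in V}\|r-x\|_\infty,\qquad A(x):=\{r\in V\mid \|r-x\|_\infty=E(x)\}.$$
With $v=(p,q)\in W$, $q\neq0$, we associate the linear space
$$H_v:=\{(a,b)\in W\mid aq=bp\}.$$
As in [6], $v$ and $p/q$ are called *normal* if $\dim H_v=1$.

Throughout the paper, $(S,P,Q)$ is one of the following triples. We write $\Pi_k$ for the real polynomials of total degree at most $k$, restricted to $S$.

**EXAMPLE 1.1.**

(a) $S\subset\mathbb R^d$ is a convex body (compact, with non-empty interior), $P=\Pi_m$, and $Q=\Pi_n$.

(b) $S$ is the unit sphere of $\mathbb R^{d+1}$, $d\ge2$, $P=\Pi_m$, and $Q=\Pi_n$.

(c) $S\subset\mathbb R^{2d}$ is the product of $d\ge 1$ unit circles. The spaces $P$ and $Q$ consist of the real trigonometric polynomials with frequencies in $\Lambda_P$ and $\Lambda_Q$, respectively. These are non-empty compact convex subsets of $\mathbb R^d$, symmetric about $0$.

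In each case a non-zero polynomial on $S$ vanishes only on a nowhere dense set, which is null for the natural measure $ds$. A point $\zeta$ of a convex body $S$ is a *vertex* if some linear form $\ell$ satisfies $\ell(s-\zeta)\ge|s-\zeta|$ for all $s\in S$. In the plane this means that $S$ has more than one supporting line at $\zeta$.

**DEFINITION 1.2.** The approximation problem is *generically well-posed* if there are an open dense set $\mathfrak O\subset C(S)$ and a dense $G_\delta$-set $\mathfrak G\subset\mathfrak O$ with the following properties.

(1) For $x\in\mathfrak O$, the set $A(x)$ is non-empty and compact, its elements are normal, and $A$ is upper semicontinuous at $x$.

(2) For $x\in\mathfrak G$, the set $A(x)$ has one element $r$. Moreover, $r_k\to r$ uniformly whenever $r_k\in V$, $x_k\to x$, and $\|r_k-x_k\|_\infty\to E(x)$.

The problem exhibits *stable nonexistence* if $A(x)=\emptyset$ for all $x$ in a non-empty open subset of $C(S)$.

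On an interval the theory is classical [5]. Best approximations exist, by J. L. Walsh [18], and are unique. H. Maehly and Ch. Witzgall [16] proved continuity of the metric projection at normal points. H. Werner [19] proved discontinuity at all other points outside $V$, and E. W. Cheney and H. L. Loeb [7] treated generalized rational functions. B. Brosowski and C. Guerreiro [6] dropped the Haar condition and allowed all data to vary. They showed that, if $S$ has enough points, upper semicontinuity of the optimal coefficients is equivalent to the Slater condition together with compactness of the optimal set. Their theorems are relative to the set of solvable problems. They do not say how large this set is, or how often the compactness condition holds.

These questions become serious in several variables, where a bounded fraction such as $s_1s_2/(s_1^2+s_2^2)$ can have a singularity that does not cancel. B. Boehm [3] obtained existence theorems by admitting denominators with zeros. Numerical methods commonly impose a positive lower bound on the denominator instead [2, 10]. For linear families, generic uniqueness without the Haar condition goes back to A. L. Garkavi [13]; see [1] for a recent survey of existence, uniqueness, and stability. We know of no earlier result that decides whether the multivariate problem in $V$ itself is solvable for a dense set of functions.

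Section 2 collects properties of bounded fractions. In Section 3 we prove a sufficient condition for generic well-posedness, and in Section 4 we verify it for several domains. Section 5 treats nonexistence. The main results are:

(i) *On spheres and tori the problem is generically well-posed, for all $P,Q$ of Example 1.1(b), (c)* (Theorem 4.1).

(ii) *On a convex body with a vertex, stable nonexistence occurs whenever $d\ge2$ and $m,n\ge1$* (Theorem 5.2). This includes cubes and simplices.

(iii) *On a subanalytic convex body in the plane, with $1\le n\le m$, the problem is generically well-posed if and only if there is no vertex* (Corollary 5.4).

(iv) *On the disc the problem is generically well-posed if $m\le1$ or $n\le2m$. For all other types it exhibits stable nonexistence* (Corollary 5.4).

Whenever we prove generic well-posedness, the stability conditions of [6] hold on an open dense set of functions (Corollary 3.5).

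For balls of dimension $d\ge3$ we prove generic well-posedness if $m\le 1$ or $n\le m$, and stable nonexistence if $m\ge2$ and $n$ is large. The exact threshold there remains open. All statements on genericity refer to the sup norm.

## 2. On Bounded Fractions

Define
$$\mathfrak B:=\{(p,q)\in W\mid q\ne0\text{ and }|p|\le cq\text{ on }S\text{ for some }c>0\}.$$
For $v=(p,q)\in\mathfrak B$, let $Z_v$ be the zero set of $q$ in $S$, let $r_v:=p/q$ on $S\setminus Z_v$, and put
$$\Delta_v:=\{(a,b)\in W\mid a=b=0\text{ on }Z_v\}.$$
We call $v\in\mathfrak B$ *reduced* if $b/q$ is bounded on $S\setminus Z_v$ for each $(a,b)\in H_v$.

**LEMMA 2.1.** *Let $v\in\mathfrak B$. The reduced elements $v'$ of $H_v$ form a non-empty open subset of $H_v$. They all have the same $Z_{v'}$ and $r_{v'}$, and they satisfy $H_{v'}=H_v\subset\Delta_{v'}$.*

*Proof.* We first find one reduced element. If $p=0$, take $(0,1)$. Let $p\ne0$.

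In cases (a) and (b) the ring of polynomials on $S$ is factorial and the degree is additive. For the sphere, factoriality follows from Nagata's criterion: $1-s_{d+1}$ is prime, and inverting it gives a localization of a polynomial ring, by stereographic projection. Additivity holds because the associated graded ring $\mathbb R[s]/(|s|^2)$ is a domain.

Write $p=hp_0$ and $q=hq_0$ with $p_0,q_0$ coprime. Then $(p_0,q_0)\in W$, and every element of $H_v$ is a polynomial multiple of this pair. By continuity, $|p_0|\le c|q_0|$ on $S$. Thus the zeros of $q_0$ in $S$ are common zeros of $p_0$ and $q_0$, and lie in an algebraic set of dimension at most $d-2$. Such a set does not disconnect the interior of a convex body or the sphere. So we can assume $q_0\ge0$, and then $(p_0,q_0)$ is reduced.

In case (c) factor in the same way in the ring of complex Laurent polynomials in $e^{i\theta_1},\dots,e^{i\theta_d}$. Since $p$ and $q$ are real, $\bar q_0$ is a unit times $q_0$. Hence a non-zero constant multiple of $e^{ik\cdot\theta/2}q_0$ is real on $\mathbb R^d$, for some $k\in\mathbb Z^d$. As above it does not change sign, which forces $k\in2\mathbb Z^d$. We can therefore assume that $q_0\ge0$ and that $h,p_0$ are real. Newton polytopes add under multiplication, and that of the real polynomial $h$ contains $0$. Thus $(p_0,q_0)$ lies in $W$, and it is reduced.

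If $v'=(p',q')\in H_v$ is reduced, all small $(a,b)\in H_v$ satisfy $|b|\le q'/2$. Also $|a|\le c|b|$ throughout $H_v$. The remaining assertions follow. ∎

**LEMMA 2.2.** *For $v\in\mathfrak B$ and $x\in C(S)$ we have $E(x)\le\sup_{S\setminus Z_v}|r_v-x|$.*

*Proof.* Let $z$ be the supremum, so that $|p-xq|\le zq$ on $S$. In case (a) put $\varphi_u(s):=(1-t)s+tu$ for $u\in S$, with $t>0$ small. In the other cases let $\varphi_u$ run through a small neighborhood of the identity in the group of rotations or translations, equipped with Haar measure. Given $\varepsilon>0$, we can arrange that $\|x\circ\varphi_u-x\|_\infty\le\varepsilon$ for all $u$. The pair
$$\tilde p:=\int p\circ\varphi_u\,du,\qquad \tilde q:=\int q\circ\varphi_u\,du$$
lies in $W$ and satisfies $|\tilde p-x\tilde q|\le(z+\varepsilon)\tilde q$. For each $s$ the points $\varphi_u(s)$ cover a non-empty open set, so $\tilde q(s)>0$. ∎

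**LEMMA 2.3.** *The non-normal pairs lie in a proper algebraic subset of $W$.*

*Proof.* The condition $\dim H_v\ge2$ is expressed by the vanishing of minors, so it suffices to find one normal pair. Take $(1,q)$, where $q$ has degree $n$ in cases (a), (b), and contains all admissible frequencies in case (c). Then $aq\in Q$ forces $a$ to be constant. ∎

## 3. A Condition for Generic Well-Posedness

**DEFINITION 3.1.** We say that *condition* (U) holds if, for each reduced $v=(p,q)$ with $Z_v\ne\emptyset$, there is an $a\in P$ such that $a=0$ on $Z_v$ and $a/q$ is unbounded on $S\setminus Z_v$.

In this section $S$ is assumed to be subanalytic. This covers spheres, tori, balls, and polytopes. "Definable" means definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [12]. We use three known facts.

(D1) A definable set is a finite disjoint union of definable $C^1$-manifolds, called cells [11].

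(D2) Let $f$ be a definable map on a non-empty set $\Gamma$. If all non-empty fibers have dimension at most $k$, then $\dim\Gamma\le\dim f(\Gamma)+k$. If they all have dimension at least $k$, the reverse inequality holds [11].

(D3) If $f(y,s)$ is globally subanalytic and Lebesgue integrable in $s$ for each $y$, then $y\mapsto\int f(y,s)\,ds$ is a polynomial in globally subanalytic functions and their logarithms ([9]; [8, Theorem 1.3]). In particular, it is definable.

By rational parametrization, (D3) also applies to integrals over spheres and tori.

For $z>0$ define the closed convex cone
$$K(x,z):=\{(p,q)\in W\mid |p-xq|\le zq\text{ on }S\}$$
and its compact base $K^1(x,z)$, given by $\int q\,ds=1$.

We shall solve a variational inequality on $K^1(x,z)$ at a level $z$ slightly above $E(x)$. A dimension count shows that, for generic data, the resulting fraction is normal and belongs to $V$. A small change of $x$ then makes it a best approximation. Dimension counts of this kind are familiar in semialgebraic optimization [4], and the final truncation of the error is a device of the linear theory; compare [17].

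Let $M_{\alpha\beta}$ be the definable set of reduced $v$ such that $\dim\Delta_v=\alpha$, $\dim H_v=\beta$, and either $Z_v\ne\emptyset$ or $v$ is not normal.

**LEMMA 3.2.** *If* (U) *holds, then $\dim M_{\alpha\beta}<\alpha$.*

*Proof.* If $Z_v=\emptyset$, then $\alpha=N$ and Lemma 2.3 applies. Partition the remaining pairs according to
$$j:=\dim\{b\in Q\mid b=0\text{ on }Z_v\},$$
and project one part to $Q$. If $q_t$ is a $C^1$-curve in a cell of the image and $q_0(s)=0$, then $t\mapsto q_t(s)$ has a minimum at $0$. Hence all tangent vectors at $q_0$ vanish on the zero set of $q_0$, and the image has dimension at most $j$.

The fiber over $q$ lies in the linear space of all $a\in P$ with $a/q$ bounded. By (U) this is a proper subspace of $\{a\in P\mid a=0\text{ on }Z_v\}$, which has dimension $\alpha-j$. Now apply (D2). ∎

**PROPOSITION 3.3.** *Let $S$ be subanalytic and let* (U) *hold. For a dense set of $x'\in C(S)$ we have $E(x')>0$, and $K(x',E(x'))$ is a single ray, spanned by a normal pair with positive denominator.*

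*Proof.* If $E(x)=0$, a limit of normalized pairs gives $p=xq$ with $q\neq0$. This is impossible if $x$ takes two different constant values on two non-empty open sets, and such functions are dense. Since $E$ is $1$-Lipschitz, it suffices to approximate a polynomial $x_0$ with $E(x_0)>0$.

Fix $0<\delta<E(x_0)/2$ and put
$$z_0:=E(x_0)-2\delta,\qquad z:=E(x_0)+2\delta,\qquad \psi(t):=\operatorname{sgn}(t)\max(|t|-z_0,0).$$
Let $X$ be the space of polynomials on $S$ of degree at most $\max(2N,\deg x_0)$. Let $Y$ be the span of the products $ab$ with $a\in P$, $b\in Q$. We consider parameters $(x,h)\in X\times Y$ with $\|x-x_0\|_\infty<\delta$ and $\|h\|_\infty<1$. For these, $z_0<E(x)<z$.

*Step 1: A variational inequality.* For $v\in\mathfrak B$ define a linear functional on $W$ by
$$F_{x,h,v}(a,b):=\int_S\bigl[\psi(r_v-x)+h\,|\psi(r_v-x)|\bigr](a-r_vb)\,ds.$$
It vanishes on $H_v$, and it is definable in $(x,h,v)$ by (D3). By dominated convergence it is continuous in $v$ on the non-empty compact convex set $K^1(x,z)$. The Hartman–Stampacchia theorem [15], a consequence of Brouwer's fixed point theorem, therefore gives $v\in K^1(x,z)$ with $F_{x,h,v}(w-v)\ge0$ for all $w\in K^1(x,z)$. Thus $F_{x,h,v}\ge0$ on $K(x,z)$.

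Replace $v$ by a reduced element of $H_v$. This element lies in $K(x,z)$ and gives the same functional.

The cone $K(x,z)$ is described by the inequalities
$$G_{\eta,s}(a,b):=zb(s)-\eta\,(a-xb)(s)\ge0,\qquad(\eta,s)\in\{-1,1\}\times S.$$
Since $z>E(x)$, they satisfy the Slater condition, so the convex cone generated by the $G_{\eta,s}$ is closed. By the bipolar theorem and Carathéodory's theorem, $F_{x,h,v}=\sum\lambda_iG_{\eta_i,s_i}$, with at most $N$ distinct pairs $(\eta_i,s_i)$ and $\lambda_i>0$. Evaluation at $v$ gives $G_{\eta_i,s_i}(v)=0$ for each $i$.

The terms with $s_i\in Z_v$ vanish on $\Delta_v$. Number the others $1,\dots,k$, where $k=0$ is allowed. Fix a partition of $S$ into cells, independent of $(x,h)$, and let $S_i$ be the cell containing $s_i$. The points $s_1,\dots,s_k$ are distinct extremal points of $r_v-x$, and we obtain
$$(r_v-x)(s_i)=\eta_iz,\qquad d\bigl((r_v-x)|_{S_i}\bigr)(s_i)=0\qquad(1\le i\le k),\tag{1}$$
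$$F_{x,h,v}(a,b)+\sum_{i=1}^k\lambda_i\eta_i\,(a-r_vb)(s_i)=0\qquad\text{for all }(a,b)\in\Delta_v.\tag{2}$$

*Step 2: The dimension count.* Fix $\alpha$, $\beta$, $k\le N$, the signs $\eta_i$, and the cells $S_i$. There are finitely many choices. Let $\Gamma$ be the definable set of all $(x,h,v,(s_i),(\lambda_i))$ satisfying (1) and (2), with $v\in M_{\alpha\beta}$, distinct $s_i\in S_i\setminus Z_v$, and $\lambda_i>0$. Put $D:=\sum_i(1+\dim S_i)$.

By Lemma 3.2, the triple $(v,(s_i),(\lambda_i))$ ranges over a set of dimension less than $\alpha+D$. When this triple is fixed, Hermite interpolation shows that (1) confines $x$ to an affine subspace of codimension $D$ in $X$.

When $x$ is also fixed, (2) is an affine system for $h$. Its linear part is the bilinear form
$$(h,(a,b))\mapsto\int_S h\,|\psi(r_v-x)|\,(a-r_vb)\,ds\qquad\text{on }Y\times\Delta_v.$$
By Lemma 2.2 and $E(x)>z_0$, the factor $|\psi(r_v-x)|$ is positive on a non-empty open set. If $(a,b)\notin H_v$, the choice $h=aq-bp$ therefore makes the integral positive. So the form has rank $\alpha-\beta$. By (D2),
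$$\dim\Gamma<(\alpha+D)+(\dim X-D)+(\dim Y-\alpha+\beta)=\dim X+\dim Y+\beta.$$

Membership in $\Gamma$ is preserved when $v$ is replaced by any reduced element of $H_v$. By Lemma 2.1, the non-empty fibers of the projection $\Gamma\to X\times Y$ thus have dimension at least $\beta$. Hence its image has dimension less than $\dim(X\times Y)$.

Choose $(x,h)$ outside all these images. The pair $v=(p,q)$ of Step 1 is then normal, $q$ is positive, and (2) holds on $\Delta_v=W$.

*Step 3: Truncation.* Put $r:=r_v$, $e:=r-x$, and
$$x':=r-z\max\bigl(-1,\min(1,e/z_0)\bigr).$$
Since $|e|\le z$, we have $\|x'-x\|_\infty\le z-z_0$, and so $\|x'-x_0\|_\infty<5\delta$. Also $\|r-x'\|_\infty=z$.

Let $(a,b)\in K(x',z)$. The non-empty open set $\Omega:=\{|e|>z_0\}$ contains all $s_i$, and on it
$$\operatorname{sgn}(e)\,(a-rb)\le0.$$
The density $\psi(e)+h|\psi(e)|$ has the sign of $e$ on $\Omega$ and vanishes elsewhere. Thus (2) forces $a=rb$ on $\Omega$, and hence $(a,b)\in H_v=\mathbb Rv$. It follows that $K(x',z)$ is the ray through $v$, and that $E(x')=z$. ∎

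**THEOREM 3.4.** *If $S$ is subanalytic and* (U) *holds, the problem is generically well-posed.*

*Proof.* Let $\mathfrak O$ be the set of $x$ such that $E(x)>0$ and every pair in $K^1(x,E(x))$ has positive denominator. It is dense by Proposition 3.3.

Suppose that $x_k\to x$, $z_k\to E(x)>0$, and $v_k\in K^1(x_k,z_k)$. Then $(v_k)$ is bounded, and its limit points lie in $K^1(x,E(x))$. This shows that $K^1(x,E(x))\ne\emptyset$ and that $\mathfrak O$ is open.

Let $x\in\mathfrak O$. Then $A(x)$ is a continuous image of $K^1(x,E(x))$, so it is non-empty and compact. By the preceding paragraph, every sequence $(r_k)$ as in Definition 1.2(2) has a subsequence converging uniformly to an element of $A(x)$. In particular, $A$ is upper semicontinuous at $x$.

Suppose some $v=(p,q)\in K^1(x,E(x))$ were not normal. Choose $(a,b)\in H_v$ independent of $v$ and put $t:=\min b/q$. Then $(a,b)-tv$ is a non-zero element of $K(x,E(x))$ whose denominator has a zero, a contradiction. (This is the argument of [6, Proposition 5.5].)

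Finally, the sets $\{x\in\mathfrak O\mid\operatorname{diam}A(x)<1/k\}$ are open by upper semicontinuity and dense by Proposition 3.3. Let $\mathfrak G$ be their intersection. ∎

**COROLLARY 3.5.** *Under the same assumptions, the problem for each $x\in\mathfrak O$ is stable in the sense of* [6]. *That is, among solvable problems, the minimum value is continuous and both optimal set mappings are upper semicontinuous under simultaneous uniform perturbation of $x$, of the bases of $P$ and $Q$, and of the weight $\gamma\equiv1$.*

*Proof.* The set of normalized optimal pairs is compact, and the Slater condition holds for $\gamma\equiv1$. These conditions imply the assertions by [6, Propositions 4.4, 5.3, 6.3, and Corollary 6.2]. ∎

## 4. Spheres, Tori, Balls, and Plane Convex Bodies

Suppose that (U) fails at a reduced pair $v=(p,q)$. Put
$$Z:=Z_v\neq\emptyset,\qquad I:=\{a\in P\mid a=0\text{ on }Z\}.$$
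We have $p\ne0$, since otherwise $(0,1)\in H_v$ and $v$ would not be reduced. Thus $I\ne\{0\}$. The failure of (U) means:

$(*)$ *For each $a\in I$ there is a $c>0$ such that $cq+a$ and $cq-a$ are non-negative on $S$.*

Both functions vanish on $Z$. Hence the derivative of $a$ at a point of $Z$ vanishes along every smooth curve in $S$ passing through that point. In each of the following theorems we derive a contradiction and then apply Theorem 3.4.

**THEOREM 4.1.** *In cases* (b) *and* (c) *of Example 1.1 the problem is generically well-posed.*

*Proof.* Let $\partial$ be an infinitesimal rotation or translation. Then $\partial P\subset P$, and $(*)$ gives $\partial I\subset I$. So $I$ is invariant under the connected group of rotations or translations. This group is transitive and $Z\ne\emptyset$, whence $I=\{0\}$. ∎

**THEOREM 4.2.** *Let $S$ be the unit ball of $\mathbb R^d$, $d\ge2$. The problem is generically well-posed if $m\le1$, or if $n\le m$, or if $d=2$ and $n\le2m$.*

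*Proof.* As before, $I$ is invariant under rotations. If $Z$ had no boundary point, $I$ would be invariant under all partial derivatives and would contain $1$. Thus $Z$ meets $\partial S$, and all elements of $I$ are divisible by $g:=1-|s|^2$. In particular, $m\ge2$.

Let $ga_1$ be a non-zero element of $I$ of least degree. At the points of $Z$ interior to $S$, both $a_1$ and its gradient vanish. Hence $g\,\partial a_1/\partial s_i\in I$ for all $i$, and $a_1$ is constant. It follows that $Z\subset\partial S$.

The polynomial $q$ is not divisible by $g$. Otherwise $(p/g,q/g)\in H_v$, although $1/g$ is unbounded. If $n\le m$, this contradicts $q\in I$.

If $d=2$ and $n\le2m$, then $q|_{\partial S}$ is a non-zero, non-negative trigonometric polynomial, so $\#Z\le n\le2m$. A product of $m$ non-zero affine functions then vanishes on $Z$. It belongs to $I$ and is not divisible by $g$, again a contradiction. ∎

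For other plane domains the group is replaced by the following fact.

**LEMMA 4.3.** *Let $Z\subset\mathbb R^2$ be finite and non-empty, and let $I_t$ be the space of polynomials of degree at most $t$ that vanish on $Z$. If $I_m$ contains two coprime polynomials, then at some point of $Z$ the gradients of the elements of $I_m$ span $\mathbb R^2$.*

*Proof.* Let $f\ne0$ vanish on $Z$ and have least degree $k$. It is a product of distinct irreducible factors $f_i$, of degrees $d_i$. Let $t_i$ be the least $t$ for which $I_t$ contains a polynomial $a_i$ not divisible by $f_i$. Then $k\le t_i\le m$, and $T:=\sum d_it_i\ge k^2$.

For $t\ge k$, all elements of $I_t$ are divisible by $\prod_{t_i>t}f_i$, whose degree we call $\delta_t$. Passing to the homogeneous parts of degree $t$ gives $\dim I_t-\dim I_{t-1}\le t+1-\delta_t$. Therefore
$$\#Z\ge\binom{m+2}2-\dim I_m\ge\frac{k(k+1)}2+\sum_{t=k}^m\delta_t=T-\frac{k(k-1)}2>\frac T2.$$

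By Bézout's theorem [14], the intersection multiplicities of all the pairs $(f_i,a_i)$ add up to at most $T$. Suppose the assertion is false. A point of $Z$ on two of the curves $f_i=0$ contributes at least $2$. So does a point on only one of them, because there $\nabla f_i$ and $\nabla a_i$ are linearly dependent. Hence $2\,\#Z\le T$, a contradiction. ∎

**THEOREM 4.4.** *Let $S\subset\mathbb R^2$ be a subanalytic convex body without vertices, and let $n\le m$. Then the problem is generically well-posed.*

*Proof.* By Lemma 2.1 and its proof, $Z$ is the set of common zeros in $S$ of two coprime polynomials $p_0,q_0$. Thus $Z$ is finite, and $p_0,q_0\in I$ because $n\le m$.

By $(*)$, the gradients of the elements of $I$ vanish at the points of $Z$ interior to $S$. At a point of $Z\cap\partial S$ the gradients of $cq\pm a$, and hence that of $a$, are normal to the unique supporting line. This contradicts Lemma 4.3. ∎

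*Remark.* In case (a), condition (U) also holds if $mn=0$. Indeed, $n=0$ contradicts $Z\ne\emptyset$, and $m=0$ contradicts $I\ne\{0\}$.

## 5. Stable Nonexistence

In this section $S$ is a convex body, not necessarily subanalytic.

Call a family of linear functionals on a $k$-dimensional space *tight* if it has $k+1$ members and spans the dual space. A tight family satisfies exactly one linear relation, up to a factor. The coefficients are proportional to its signed maximal minors. Hence tightness persists under small perturbations, and the relation varies continuously.

**LEMMA 5.1.** *Let $M\subset\mathfrak B$ be a $C^1$-submanifold of $W$, let $\zeta_1,\dots,\zeta_L:M\to S$ be continuous, $L\ge1$, and let $t_0<t_1$. Assume for each $v\in M$:*

(M1) *$Z_v=\{\zeta_1(v),\dots,\zeta_L(v)\}$, and the $2L$ functionals $a(\zeta_j(v))$, $b(\zeta_j(v))$ are linearly independent on $W$;*

(M2) *the tangent space of $M$ at $v$ is $\Delta_v$;*

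(M3) *$t_0\le r_v\le t_1$.*

*Let $v_0\in M$ be normal. Write $r_0:=r_{v_0}$, $\zeta_j:=\zeta_j(v_0)$, and $\Phi_s(a,b):=(a-r_0b)(s)$. Suppose there are finitely many points $s_i\in S\setminus Z_{v_0}$ such that the restrictions of the $\Phi_{s_i}$ to $\Delta_{v_0}$ satisfy exactly one linear relation, up to a factor. Suppose also that on $W$ this relation takes the form*
$$\sum_ic_i\Phi_{s_i}(a,b)=\sum_{j=1}^L\bigl(\kappa_ja(\zeta_j)+\mu_jb(\zeta_j)\bigr),\tag{3}$$
*where*
$$\kappa_jt+\mu_j>0\qquad(t_0\le t\le t_1,\ 1\le j\le L).\tag{4}$$
*Then the problem exhibits stable nonexistence.*

*Proof.* The common kernel of all $\Phi_s$ is $\mathbb Rv_0$. By adding points with coefficient $0$, we can make the family $(\Phi_{s_i})$ tight on $\Delta_{v_0}/\mathbb Rv_0$. Its maximal minors are rational functions of the points, and by symmetry none vanishes identically. After a small displacement of the points, all $c_i$ are non-zero and (4) still holds. Put $\eta_i:=\operatorname{sgn}c_i$.

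Choose $\varepsilon>0$ such that (4) holds on $[t_0-2\varepsilon,t_1+2\varepsilon]$, and put
$$\xi:=\frac{t_0+t_1}2,\qquad e:=\frac{t_1-t_0}2+\varepsilon.$$
Let $U\subset S\setminus Z_{v_0}$ be a union of disjoint compact neighborhoods $U_i$ of the $s_i$. Let $\chi_i:S\to[0,1]$ be continuous, supported in $U_i$, and equal to $1$ exactly at $s_i$. Define
$$x:=\xi+\sum_i\chi_i\,(r_0-\eta_ie-\xi).$$
Then $(r_0-x)(s_i)=\eta_ie$, and $|r_0-x|<e$ at all other points of $S\setminus Z_{v_0}$. Outside $U$ we have $|r_v-x|\le e-\varepsilon$ for every $v\in M$.

If $(a,b)\in K(x,e)$, each term on the left of (3) is non-positive, and each term on the right is non-negative. So all terms vanish. This gives $(a,b)\in\Delta_{v_0}$ and then, by tightness, $(a,b)\in\mathbb Rv_0$.

Since $v\in\Delta_v$, the manifold $M$ is transversal to the hyperplane through $v_0$ on which $\int q\,ds$ is constant. Let $M_0$ be a compact neighborhood of $v_0$ in the intersection, so small that $Z_v\cap U=\emptyset$ for $v\in M_0$. By the preceding paragraph, $v_0$ is the only minimizer of $\max_U|r_v-x|$ on $M_0$.

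We claim that $A$ is empty on a neighborhood of $x$. Otherwise there are $x_l\to x$ with $A(x_l)\ne\emptyset$. Let $v_l$ minimize $\max_U|r_v-x_l|$ on $M_0$, with minimum $e_l$, and put $r_l:=r_{v_l}$. Then $v_l\to v_0$ and $e_l\to e$. For large $l$ we have $|r_l-x_l|\le e_l$ on all of $S\setminus Z_{v_l}$, so Lemma 2.2 gives $E(x_l)\le e_l$.

For large $l$ the point $v_l=(p_l,q_l)$ is interior to $M_0$. The derivative of $v\mapsto r_v|_U$ at $v_l$ in the direction $(a,b)$ is $(a-r_lb)/q_l$. No tangent direction can decrease the error at all extremal points. By separation there is a signed measure $\nu_l$ on these points, with the sign of $r_l-x_l$ and total variation $1$, such that
$$\int(a-r_lb)\,d\nu_l=0\qquad\text{for }(a,b)\in\Delta_{v_l}.$$
Here we used (M2) and the fact that the integrand vanishes for $(a,b)=v_l$. Consequently, on $W$,
$$\int(a-r_lb)\,d\nu_l=\sum_j\bigl(\kappa_{jl}\,a(\zeta_j(v_l))+\mu_{jl}\,b(\zeta_j(v_l))\bigr).\tag{5}$$

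The supports of the $\nu_l$ approach the points $s_i$, and $\nu_l$ has sign $\eta_i$ near $s_i$. By (M1), $\Delta_{v_l}\to\Delta_{v_0}$. Uniqueness of the relation now shows that $\nu_l$ converges weakly to a positive multiple of $\sum c_i\delta_{s_i}$. By (M1), $(\kappa_{jl},\mu_{jl})$ converges to the same multiple of $(\kappa_j,\mu_j)$.

Take $a/b\in A(x_l)$, with $b>0$ and $l$ large. Its error is at most $e_l$, so the left side of (5) is non-positive. Its values at the points $\zeta_j(v_l)$ lie in $[t_0-2\varepsilon,t_1+2\varepsilon]$, so the right side is positive. This contradiction proves the claim. ∎

**THEOREM 5.2.** *Let $S\subset\mathbb R^d$, $d\ge2$, be a convex body with a vertex, and let $m,n\ge1$. Then the problem exhibits stable nonexistence.*

*Proof.* Let the vertex be $0$, with $\ell(s)\ge|s|$ on $S$, and let $\ell'$ be a linear form independent of $\ell$. Put
$$v_0:=\bigl(\ell',\ \ell(1+\ell)^{n-1}\bigr).$$
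This pair is normal, since its entries are coprime and the second has degree $n$. Let $M$ be a small neighborhood of $v_0$ in
$$\Delta:=\{(a,b)\in W\mid a(0)=b(0)=0\}.$$
On $M$ we have $q(s)\ge|s|/2$ and $|p(s)|\le c|s|$ uniformly. Thus (M1)–(M3) hold with $L=1$ and $\zeta_1=0$.

Let $u$ be interior to the cone generated by $S$, with $\ell(u)=1$. As $\varepsilon\downarrow0$, the functional $\varepsilon^{-1}\Phi_{\varepsilon u}$ converges on $\Delta$ to the non-zero functional
$$\Psi_u(a,b):=\nabla a(0)\cdot u-\ell'(u)\,\nabla b(0)\cdot u.$$
Complete $\Psi_u$ by functionals $\Phi_{s_3},\dots,\Phi_{s_k}$ to a basis of the dual of $\Delta/\mathbb Rv_0$. Since $d\ge2$, there is a $u'$ arbitrarily near $u$ with $\ell(u')=1$ and $\ell'(u')<\ell'(u)$. We choose it so near that
$$\Psi_{u'}=\gamma\Psi_u+\sum_{i\ge3}\gamma_i\Phi_{s_i}\qquad\text{with }\gamma>0.$$

Put $s_1:=\varepsilon u'$ and $s_2:=\gamma\varepsilon u$. For small $\varepsilon$ the family $(\Phi_{s_i})$ is tight on $\Delta/\mathbb Rv_0$. Its relation has $c_1=1$, $c_2=-1+o(1)$, and $c_i=O(\varepsilon)$ for $i\ge3$. Inserting the constant pair $(t,1)$ in (3), we obtain
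$$\kappa_1t+\mu_1=\ell'(u)-\ell'(u')+o(1)$$
uniformly on $[t_0,t_1]$. So (4) holds for small $\varepsilon$, and Lemma 5.1 applies. ∎

On a ball, a large set of boundary zeros can take over the role of the vertex.

**THEOREM 5.3.** *Let $S$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $L:=\dim(\Pi_m|_{\partial S})$. If $m\ge2$ and $n\ge L$, the problem exhibits stable nonexistence.*

*Proof.* *Step 1: The zeros.* For each boundary point $\zeta_j$ used below, choose a great circle $\gamma_j(t)$ with $\gamma_j(0)=\zeta_j$, and put $\partial_jf:=(f\circ\gamma_j)'(0)$. For $k$ distinct boundary points,
$$\text{the }2k\text{ functionals } f(\zeta_j),\ \partial_jf\text{ are linearly independent on }\Pi_k.\tag{6}$$
To see this, test them on the products of $\prod_{i\ne j}(1-\zeta_i\cdot s)$ with affine functions.

Note that $L\ge5$, and put $J:=\{1,\dots,L-2\}$. By (6) with $k=2$, we can choose $\zeta_i$, $i\in J$, so that the $f(\zeta_i)$ together with $\partial_1f,\partial_2f$ form a basis of the dual of $\Pi_m|_{\partial S}$. Add $\zeta_{L-1},\zeta_L$ so that all $L$ points are unisolvent for this space. Choose $\ell_j\in\Pi_m$ with $\ell_j(\zeta_i)=\delta_{ij}$.

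The matrix $(\partial_i\ell_j)$ with $i=1,2$ and $j=L-1,L$ is then non-singular. Hence there are non-zero numbers $\tau_i$ such that
$$\sum_{i\in J}\tau_i\,\partial_i\ell_j>0\qquad(j=L-1,L).\tag{7}$$

*Step 2: The manifold.* Let
$$g:=1-|s|^2,\qquad q_0:=(2+\zeta_1\cdot s)^{n-L}\prod_{j=1}^L(1-\zeta_j\cdot s).$$
The pair $v_0:=(g,q_0)$ is normal, since its entries are coprime and $\deg q_0=n$.

The zeros of $q_0$ in $S$ are the $\zeta_j$. They are non-degenerate minima on $\partial S$, and the inward normal derivative is positive there. For $q$ near $q_0$, let $\zeta_j(q)$ be the nearby local minima of $q|_{\partial S}$; they depend smoothly on $q$. Let $M$ consist of the pairs $(gp_1,q)$ with $p_1\in\Pi_{m-2}$ near $1$, $q$ near $q_0$, and $q(\zeta_j(q))=0$ for all $j$.

The differential of $q\mapsto q(\zeta_j(q))$ is $b\mapsto b(\zeta_j(q))$, and the points $\zeta_j(q)$ remain unisolvent. Integrating the radial derivative near the $\zeta_j$ shows that $q\ge cg$ with a uniform $c>0$, and that $q$ has no further zeros. Thus $M$ is a manifold satisfying (M1)–(M3), with $t_0=0$.

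Put $\mathcal F:=q_0\Pi_{m-2}+\Pi_n$. We have $\Phi_s(ga_1,b)=r_0(s)f(s)$ with $f=q_0a_1-b$. This correspondence maps $\Delta_{v_0}$ onto the space of all $f\in\mathcal F$ vanishing at the $\zeta_j$. It therefore suffices to find a tight family on $\mathcal F$, consisting of the evaluations at the $\zeta_j$ and at interior points $s_i$, whose relation
$$\sum_j\mu_jf(\zeta_j)+\sum_i\omega_if(s_i)=0$$
satisfies
$$\mu_j>0,\qquad\kappa_j:=\sum_i\frac{\omega_i\,\ell_j(s_i)}{r_0(s_i)}>0\qquad(1\le j\le L).\tag{8}$$
Indeed, $c_i:=\omega_i/r_0(s_i)$ then gives the only relation among the $\Phi_{s_i}$ on $\Delta_{v_0}$. Inserting $(0,b)$ and $(\ell_j,0)$ shows that (3) holds with these $\mu_j,\kappa_j$, and (4) follows from $t_0=0$.

*Step 3: An auxiliary family.* Let $\mathcal F'$ be the space of polynomials $f$ with $gf\in\mathcal F$. It contains $\Pi_{L-2}$, so by (6) the functionals $f(\zeta_i),\partial_if$, $i\in J$, are independent on it. Complete them to a basis by interior evaluations. Then add one more interior evaluation, at a point where no element of the dual basis vanishes. The result is a tight family whose relation has no zero coefficient.

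Replace $\partial_if$ by $(f(\gamma_i(\varepsilon_i))-f(\zeta_i))/\varepsilon_i$, where $\varepsilon_i$ is small and has the sign of the coefficient of $\partial_if$. When the relation is written in terms of point evaluations, the coefficient of $f(\zeta_i)$ is negative. Move the points $\gamma_i(\varepsilon_i)$ slightly inward. We obtain a tight family on $\mathcal F'$ consisting of interior evaluations and of the $f(\zeta_i)$, $i\in J$, the latter with negative coefficients. At least one interior point has a non-zero coefficient.

Now consider the following functionals on $\mathcal F$:

- the evaluations at these interior points;
- the inward normal derivatives $D_if$ at $\zeta_i$, $i\in J$;
- a basis of the annihilator of $g\mathcal F'$, consisting of all $f(\zeta_j),\partial_jf$, $1\le j\le L$, and further boundary evaluations.

Such a basis exists by (6). On $g\mathcal F'$ the first two groups are positive multiples of the functionals just constructed. So the whole family is tight, and in its relation the coefficients $C_i$ of the $D_i$ can be taken negative. By slightly moving an interior point with non-zero coefficient, we make all coefficients non-zero, as before. Let $B_j$ be the coefficient of $\partial_j$.

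*Step 4: Passage to point evaluations.* For $i\in J$ define $\sigma_i$ by $B_i-\sigma_iC_i=-\tau_iC_i/2$. Then
$$B_i\partial_i+C_iD_i=-\tfrac12C_i\,(\tau_i\partial_i)+C_i\,(\sigma_i\partial_i+D_i).$$
Put $y_i:=\gamma_i(\varepsilon\tau_i)$ and $u_i:=(1-\varepsilon)\gamma_i(\varepsilon\sigma_i)$. As $\varepsilon\downarrow0$,
$$\frac{f(y_i)-f(\zeta_i)}\varepsilon\to\tau_i\partial_if,\qquad\frac{f(u_i)-f(\zeta_i)}\varepsilon\to\sigma_i\partial_if+D_if.$$
We may therefore replace $\partial_i,D_i$ by the evaluations at $y_i,u_i$ without losing tightness. The coefficients of $f(y_i)$ and $f(\zeta_i)$ both become $(-C_i/2+o(1))/\varepsilon$, which is positive.

For $j=L-1,L$, replace $\partial_j$ in the same way by the evaluation at $\gamma_j(-\varepsilon\operatorname{sgn}B_j)$. The coefficient of $f(\zeta_j)$ becomes $(|B_j|+o(1))/\varepsilon>0$.

For small $\varepsilon$ we also have
$$\sum_{i\in J}\ell_j(y_i)>0\qquad(1\le j\le L).\tag{9}$$
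For $j\in J$ the sum tends to $1$, and for $j\notin J$ the inequality follows from (7). Fix such an $\varepsilon$, and let $\omega_i^0>0$ be the coefficient of $f(y_i)$.

*Step 5: Moving into the interior.* Near a boundary point different from the $\zeta_j$, the function $r_0$ is continuous, zero on $\partial S$, and positive inside. For small $\delta>0$, move each $y_i$ to a nearby interior point where $r_0=\delta\omega_i^0$. Move all other boundary points of the family, except the $\zeta_j$, to nearby points where $r_0=\sqrt\delta$.

As $\delta\to0$ the points and coefficients converge to those of Step 4. Hence $\mu_j>0$ for small $\delta$, and
$$\delta\kappa_j\to\sum_{i\in J}\ell_j(y_i).$$
By (9), the inequalities (8) hold for small $\delta$. Lemma 5.1 completes the proof. ∎

**COROLLARY 5.4.** *In each of the following cases, the problem is generically well-posed if the stated condition holds, and exhibits stable nonexistence otherwise.*

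(i) *$S$ is a convex polytope of dimension $d\ge2$; the condition is $mn=0$.*

(ii) *$S$ is a subanalytic convex body in the plane and $1\le n\le m$; the condition is that $S$ has no vertex.*

(iii) *$S$ is a disc; the condition is that $m\le1$ or $n\le2m$.*

*Proof.* Part (i) follows from Theorem 3.4, the remark after Theorem 4.4, and Theorem 5.2. Part (ii) follows from Theorems 4.4 and 5.2. Part (iii) follows from Theorems 4.2 and 5.3, since $L=2m+1$ for $d=2$. ∎

*Remark.* The open sets of Theorems 5.2 and 5.3 contain polynomials, so smoothness of $x$ does not restore existence. For $x$ in these sets, every minimizing sequence $p_k/q_k$ satisfies $\min q_k/\max q_k\to0$. Thus any fixed positive lower bound on this ratio strictly increases the minimum value.

## References

1. A. R. ALIMOV, K. S. RYUTIN, AND I. G. TSAR'KOV, Existence, uniqueness, and stability of best and near-best approximations, *Russian Math. Surveys* **78** (2023), 399–442.
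2. A. P. AUSTIN, M. KRISHNAMOORTHY, S. LEYFFER, S. MRENNA, J. MÜLLER, AND H. SCHULZ, Multivariate rational approximation, arXiv:1912.02272.
3. B. BOEHM, Existence of best rational Tchebycheff approximations, *Pacific J. Math.* **15** (1965), 19–28.
4. J. BOLTE, A. DANIILIDIS, AND A. S. LEWIS, Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.* **36** (2011), 55–70.
5. D. BRAESS, "Nonlinear Approximation Theory," Springer-Verlag, Berlin, 1986.
6. B. BROSOWSKI AND C. GUERREIRO, Stability of best rational Chebyshev approximation, *J. Approx. Theory* **61** (1990), 279–321.
7. E. W. CHENEY AND H. L. LOEB, On the continuity of rational approximation operators, *Arch. Rational Mech. Anal.* **21** (1966), 391–401.
8. R. CLUCKERS AND D. J. MILLER, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Math. J.* **156** (2011), 311–348.
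9. G. COMTE, J.-M. LION, AND J.-P. ROLIN, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.* **44** (2000), 884–888.
10. R. DÍAZ MILLÁN, V. PEIRIS, N. SUKHORUKOVA, AND J. UGON, Multivariate approximation by polynomial and generalised rational functions, arXiv:2101.11786.
11. L. VAN DEN DRIES, "Tame Topology and O-minimal Structures," Cambridge Univ. Press, Cambridge, 1998.
12. L. VAN DEN DRIES AND C. MILLER, On the real exponential field with restricted analytic functions, *Israel J. Math.* **85** (1994), 19–56.
13. A. L. GARKAVI, On Chebyshev and almost Chebyshev subspaces, *Izv. Akad. Nauk SSSR Ser. Mat.* **28** (1964), 799–818.
14. R. HARTSHORNE, "Algebraic Geometry," Springer-Verlag, New York, 1977.
15. P. HARTMAN AND G. STAMPACCHIA, On some non-linear elliptic differential-functional equations, *Acta Math.* **115** (1966), 271–310.
16. H. MAEHLY AND CH. WITZGALL, Tschebyscheff-Approximationen in kleinen Intervallen, II, *Numer. Math.* **2** (1960), 293–307.
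17. G. NÜRNBERGER AND I. SINGER, Uniqueness and strong uniqueness of best approximations by spline subspaces and other subspaces, *J. Math. Anal. Appl.* **90** (1982), 171–184.
18. J. L. WALSH, The existence of rational functions of best approximation, *Trans. Amer. Math. Soc.* **33** (1931), 668–689.
19. H. WERNER, On the rational Tschebyscheff operator, *Math. Z.* **86** (1964), 317–326.
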